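# The Price of Limited Recall in Arm-Limited, Budget-Limited Bandits for Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Limited-information Crowdsourcing System, a task master with budget $B$ learns the abilities of $K\le B$ workers from observed rewards. Each worker accepts a limited number of tasks, and a worker who has been set aside can be called back. The known logarithmic regret guarantee allows any number of call-backs. We study what is lost when each worker can be engaged at most $r$ times. Let $m\ge1$ be the budget divided by the most that one worker can earn, and let $\alpha=1/(2-2^{1-r})$. For heterogeneous costs and limits, we give a policy whose regret is at most
$$\sqrt{KB}+K^{1-\alpha}B^{\alpha}/\sqrt m,$$
up to factors polynomial in $r$ and $\log B$. We prove a lower bound that matches up to such factors, for unit costs, equal limits, integer $m\le K/4$ and $K=\Omega(r^2)$. In that range, task limits divide the classical regret of $r$ batches by $\sqrt m$, for every $r$, until it reaches $\sqrt{KB}$. We also give the corresponding gap-dependent bounds.

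## KEYWORDS

Multi-Armed Bandits; Crowdsourcing Systems; Limited Recall; Regret Lower Bounds.

## 1 INTRODUCTION

A task master on a crowdsourcing platform must find out who works well while paying for the work. No worker accepts an unlimited load, so finding the best worker is not enough. The task master must find enough good workers to absorb the budget.

Rangi and Franceschetti [13] model this as a Limited-information Crowdsourcing System (LCS). They distinguish LCS from take-it-or-leave-it hiring by the freedom to leave a worker and return later, and they give an $O(\log B)$ regret bound for the B-KUBE algorithm. B-KUBE uses this freedom fully, drawing a worker afresh for every task. Workers may not tolerate being dismissed and recalled so often. It is therefore natural to ask how much recall the guarantee needs.

Without task limits, the theory of batched bandits suggests the answer: $r$ rounds of contact cost $K^{1-\alpha}B^\alpha$, where $\alpha=1/(2-2^{1-r})$. Limits change the problem. When many workers must be hired, most can be used up at the first meeting, because they clearly belong to the optimal solution. Only those near its boundary require a second look.

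We quantify this effect. If the budget can pay about $m$ workers in full, one round settles all but about $\sqrt m$ of these positions, a second settles all but about $m^{1/4}$, and so on. This gives the regret bound in the abstract (Theorem 4.2). We then show that no policy does better, up to factors polynomial in $r$ and $\log B$ (Theorem 5.1). The lower bound assumes unit costs, equal limits and a sufficiently large crowd. It allows the policy to choose the order of the workers, observe every reward and remember everything.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 gives the policy, Section 5 the lower bound, and Section 6 the consequences. Section 7 concludes.

## 2 PROBLEM FORMULATION

We use the bandit model of [13, Section 4]. Worker $k\in[K]$ has a known cost $c_k\ge1$ per task and a known limit of $M_k$ tasks. Its tasks yield observed i.i.d. rewards in $[0,1]$ with unknown mean $v_k$, independently of other workers. Its *efficiency* is $e_k=v_k/c_k$ and its *capacity* is $w_k=c_kM_k$. Put
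$$M=\max_k w_k,\qquad m=B/M.$$
Throughout, $B\ge2$ is an integer and $\max(K,M)\le B\le\sum_k w_k$.

An allocation is a vector $0\le y\le w$ of payments. Its total is $|y|=\sum_k y_k$ and its value is $\sum_k e_ky_k$. The regret $R$ of a policy is the optimal value of the bounded knapsack problem minus the policy's expected value. Our upper bounds hold even against the fractional optimum.

The fractional problem is solved by any *greedy solution*. Such a solution spends the whole budget, uses up the workers whose efficiency exceeds some threshold, and pays nothing to those below it. Let $e^\circ$ be the lowest efficiency that it uses. The *gap* $g$ is the smallest nonzero value of $|e_k-e^\circ|$, or $1$ if there is none.

An *engagement* is a maximal run of consecutive tasks given to one worker. An *$r$-policy* engages each worker at most $r$ times. It may be randomized, and it may end an engagement after any reward. The case $r=1$ is take-it-or-leave-it hiring in an order chosen by the task master.

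We write $c,C$ for positive absolute constants, $\tilde O$ to hide powers of $\log B$, and
$$L=20\ln B,\qquad \alpha=\frac1{2-2^{1-r}},\qquad T=\max\Big\{1,\ \frac{M\,m^{2^{-r}}}{K}\Big\}.$$
Since $\alpha(1-2^{-r})=1/2$,
$$KT^\alpha=\max\big\{K,\ K^{1-\alpha}B^\alpha/\sqrt m\big\}.\tag{1}$$
A *grid* is a real sequence $1=n_0\le\dots\le n_r=T$. We use two grids:
$$n_\ell=T^{\alpha(2-2^{1-\ell})},\quad\text{for which}\quad n_\ell/\sqrt{n_{\ell-1}}=T^\alpha,\tag{2}$$
$$n_\ell=T^{\ell/r},\quad\text{for which}\quad n_\ell/n_{\ell-1}=T^{1/r}.\tag{3}$$

## 3 RELATED WORK

Tran-Thanh et al. [15] introduced the arm-limited, budget-limited model and proved an $O(B^{2/3})$ regret bound. Rangi and Franceschetti [13] gave a logarithmic, instance-dependent bound. Neither work bounds the regret in terms of the number of engagements, and the general theory of bandits with knapsacks [4] also leaves switching unrestricted.

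The exponent $\alpha$ and the grids (2) and (3) come from batched bandits, studied by Perchet et al. [12] and Gao et al. [6]. The closest result to ours is that of Simchi-Levi and Xu [14]. They determine, up to logarithms, the minimax regret with a bounded total number of switches and unrestricted observations. Related rates hold for multi-pass streaming bandits with bounded memory [1, 8]. In all these models one arm can absorb the whole horizon, which corresponds to $m=1$. Our lower bound borrows their hierarchy of decreasing gaps. In place of a single hidden best arm, it hides whether each class of workers is numerous enough to fill the remaining budget.

For $r=1$, the term $B/\sqrt m$ is the familiar loss in Kleinberg's multiple-choice secretary problem [10], where values are observed exactly. Farias and Madan [5] give constant-factor approximations for Bayesian bandits without recall. To our knowledge, the joint dependence on $r$ and $m$ has not been determined before.

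Our policy uses upper confidence bounds [3], and prices learned from a random order with a safety margin [2]. Repeated square roots also appear in multi-pass selection from randomly ordered streams [7, 11]. There the scarce resource is memory. Here it is information about the workers, which must be bought from the budget being allocated.

## 4 WORKERS' SELECTION

We first describe a single pass, SWEEP, which spends most of a given budget $B'$ with little loss. It operates on a set of *active* workers with remaining capacities $w_k\le M$. Inactive workers have $w_k=0$.

Let $\hat e_k(n)$ be the mean of the first $n$ rewards of worker $k$ in this pass, divided by $c_k$, with $\hat e_k(0)=0$. Put
$$\rho_k(n)=\sqrt{\frac{L}{c_k(n+1)}}.$$
To engage $k$ *at price* $\lambda$, assign tasks until $k$ is used up or $\hat e_k(n)+3\rho_k(n)\le\lambda$. The condition is also checked at $n=0$. Set $u_k=\infty$ if $k$ is used up. Otherwise set $u_k=\hat e_k(n)+\rho_k(n)$ at the final $n$.

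To handle ties, we change prices one worker at a time. Let $\lambda_{\max}=\lceil3\sqrt L\rceil$ and $i_{\max}=KB\lambda_{\max}$. At *index* $i\in\{0,\dots,i_{\max}\}$, worker $k$ faces the price
$$\lambda_k(i)=\lfloor (i+k-1)/K\rfloor/B.$$
When $K$ divides $i$, all workers face a common price. For a set $I$ of workers, write $y(I)=\sum_{k\in I}y_k$.

**Algorithm 1: SWEEP$(B',A)$**

Set $W=L\sqrt{AM}$, $S=7L^2W$, $b=B'-2S$ and $p(I)=|I|\,b/K$.

1. If $|w|\le B'$, use up every worker and return. If instead $B'\le3S$, assign nothing and return.
2. Visit the $K$ workers once, in uniformly random order. The order is cut into *segments*, each using one index. A segment $I$ ends as soon as $y(I)-p(I)\ge5W$ (it is *high*) or $y(I)-p(I)\le-5W$ (it is *low*).
3. *Descent.* Start at the common price $\lambda_{\max}$. After a low segment $I$, find the least $\varphi\ge0$ such that $\sum_{k\in I}w_k\mathbf 1\{u_k>\varphi\}\le p(I)-W$. Continue at the common price $\lfloor B\varphi\rfloor/B$.
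4. *Bisection.* After the first high segment, let $lo$ be its index and let $hi=i_{\max}$. From then on, use the index $\lfloor(lo+hi)/2\rfloor$. It replaces $lo$ after a high segment and $hi$ after a low one.

Bisection alone would control the spending, but it could try a very low price and hire poor workers in full. The descent prevents this.

The *threshold* of an allocation $y$ with $|y|\le B'$ is the smallest active efficiency $\eta$ such that
$$\sum_k\max\big(y_k,\ w_k\mathbf 1\{e_k>\eta\}\big)\le B'.\tag{4}$$
If $|w|\ge B'$, the budget left by $y$ can be spent greedily with threshold $\eta$. Put $\Lambda=21L^3$.

**Lemma 4.1.** *Let $A\ge M$ and $0\le B'\le2A$. With probability $1-O(B^{-2})$, the output $y$ of SWEEP$(B',A)$ and its threshold $\eta$ satisfy*
$$\min\big\{|w|,\ B'-\Lambda\sqrt{AM}\big\}\le|y|\le B',\qquad \sum_k y_k(\eta-e_k)_+^2\le200KL.$$

*Proof.* Since $3S=\Lambda\sqrt{AM}$, the cases in line 1 are immediate. Otherwise $0<b<B'<|w|\le KM\le B^2$.

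*Step 1: the rewards.* Draw all rewards in advance. By Hoeffding's inequality, each of the bounds $|\hat e_k(n)-e_k|\le\rho_k(n)$ with $1\le n\le B$ fails with probability at most $2e^{-L}$. For $n=0$ the bound always holds. Assume that they all hold.

An engagement at price $\lambda$ that pays $y_k$ then satisfies
$$y_k(\lambda-e_k)_+^2\le16L,\tag{5}$$
because $\lambda<e_k+4\sqrt{L/y_k}$ held before its last task. If the worker is not used up, then $u_k+2\rho_k\le\lambda$ and $0\le u_k-e_k\le2\rho_k$, so
$$e_k\le u_k\le(e_k+\lambda)/2<\lambda.\tag{6}$$

Let $Y(i)$ be the allocation obtained by treating every worker at index $i$. It decreases from $Y(0)=w$ to $Y(i_{\max})=0$, at most one coordinate at a time. Let $i^*$ be the largest index with $|Y(i^*)|\ge b$. Let $y^*$ be the point between $Y(i^*)$ and $Y(i^*+1)$ with $|y^*|=b$. Every $Y(i)$ is coordinatewise comparable with $y^*$.

Let $x$ be a greedy solution for budget $b$, and let $\theta$ be the lowest efficiency it uses.

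*Step 2: the order.* Bernstein's inequality holds for sampling without replacement [9, Theorem 4]. Thus, for fixed $z\in[0,M]^K$ with $|z|\le2A$ and a fixed interval $I$ of positions, the bound
$$\big|z(I)-|I|\,|z|/K\big|<W\tag{7}$$
fails with probability at most $2\exp\big(-W^2/(4AM+2MW/3)\big)\le2e^{-L}$. By a union bound, we may assume (7) for all intervals, for $y^*$, for $x$, and for every common-price allocation of total at most $b$.

If $i\le i^*+1$, then $Y(i)(I)\ge y^*(I)-M>p(I)-2W$. Hence a low segment has index greater than $i^*+1$. In the same way, a high segment has index less than $i^*$.

*Step 3: every price used is at least $\theta-1/B$.* If $\varphi<\theta$ in line 3, then $w_k\mathbf 1\{u_k>\varphi\}\ge x_k$ for all $k\in I$. By (7), the sum exceeds $p(I)-W$, a contradiction. So $\varphi\ge\theta$. Bisection never goes below the last price of the descent.

*Step 4: there are at most $L^2$ segments.* For a common price $\lambda$, write $Y^\lambda$ for its allocation and put $D(\lambda)=b-|Y^\lambda|$. This function is nondecreasing.

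Consider a low segment $I$ of the descent, at price $\lambda$. By Step 2, $\lambda>0$ and $D(\lambda)>0$. Then (7) gives $|I|D(\lambda)/K>4W$, so $1\le D(\lambda)\le B^2$. Choose the integer $s$ with $2^s\le D(\lambda)<2^{s+1}$. Let $\psi\le\lambda$ be the smallest common price with $D(\psi)\ge2^s$.

By (6), a worker in $I$ with $u_k>(\lambda+\psi)/2$ either is used up at price $\lambda$ or has $e_k>\psi$. In both cases it is used up at price $\psi$. The total capacity of these workers is therefore at most
$$Y^\psi(I)<p(I)-|I|D(\psi)/K+W<p(I)-W.$$
Hence the next price is at most $(\lambda+\psi)/2$. It is also strictly below $\lambda$, since every finite $u_k$ is below $\lambda$ and the used-up workers have total capacity at most $p(I)-5W$.

Prices are multiples of $1/B$. So after at most $\log_2(B\lambda_{\max})+2$ low segments, the price is below $\psi$ and $D<2^s$. There are at most $2\log_2B+1$ values of $s$.

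Bisection maintains $lo<i^*<hi$, and so uses at most $\log_2i_{\max}+1$ segments. The total is at most $L^2$.

*Step 5: the spending.* On each segment, $y-y^*$ has constant sign. Also $|y(I)-p(I)|\le5W+M\le6W$. Together with (7) and Step 4, this gives
$$\|y-y^*\|_1\le7WL^2=S.\tag{8}$$
Thus $B'-3S\le|y|\le B'$.

*Step 6: the loss.* Since $|w|>B'$, every real number satisfying (4) is at least $\eta$. Let $\lambda^*=\min_k\lambda_k(i^*)$. All prices at $i^*$ and $i^*+1$ lie in $[\lambda^*,\lambda^*+1/B]$. By (6), $y^*$ uses up every worker with $e_k>\lambda^*+1/B$. By (8), the number $\lambda^*+1/B$ then satisfies (4), so $\eta\le\lambda^*+1/B$. Now (5) gives
$$Q^*:=\sum_ky_k^*(\eta-e_k)_+^2\le32KL+2\le33KL.$$

If $\eta>\theta$, then (4) fails at $\theta$. Workers with $e_k>\theta$ have total capacity at most $b$, so $y$ pays more than $2S$ to workers with $e_k\le\theta$. By (8), $y^*$ pays them more than $S$. Hence, whether or not $\eta>\theta$,
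$$S(\eta-\theta)_+^2\le Q^*.$$

Let $\lambda_k$ be the price that worker $k$ actually faced. By Step 3,
$$\eta-e_k\le(\eta-\theta)+1/B+(\lambda_k-e_k).$$
Apply this bound to the excess $(y-y^*)_+$, and use (5) and (8):
$$\sum_ky_k(\eta-e_k)_+^2\le Q^*+3\,(Q^*+1+16KL)\le200KL.\qquad\square$$

The full policy repeats SWEEP. Each round shrinks both the remaining budget and the range of the active efficiencies. Put
$$A_\ell=\Lambda^2M\,m^{2^{1-\ell}},$$
so that $A_1\ge B$, $\ A_{\ell+1}=\Lambda\sqrt{A_\ell M}\le A_\ell$, and $A_{r+1}\le\Lambda^2KT$.

**Algorithm 2: Selection with $r$ engagements**

The input is a grid. Initially all workers are active. The policy halts whenever it cannot pay for the next task. In round $\ell=1,\dots,r$, with remaining budget $B_\ell$:

1. If $B_\ell\le Kn_\ell$, use up the active workers one after another, and halt.
2. If $\ell=r$, run SWEEP$(B_r+A_{r+1},A_r)$, and halt.
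3. Reserve a *test* of $\min\{w_k/c_k,\lfloor n_\ell/c_k\rfloor\}$ tasks for each active worker. Deduct its cost from the capacity and the budget.
4. Run SWEEP with the remaining budget and $A=A_\ell$. Give each worker its test immediately before its turn, even if SWEEP assigns it nothing. The test rewards are used only to form an estimate $\tilde e_k$, defined like $\hat e_k$.
5. Deactivate the used-up workers. Let $\bar B$ be the remaining budget and $\varepsilon=\sqrt{L/n_\ell}$. *Accept* $k$ if the workers $j$ with $\tilde e_j\ge\tilde e_k-2\varepsilon$ have total remaining capacity at most $\bar B$. *Reject* $k$ if those with $\tilde e_j>\tilde e_k+2\varepsilon$ have total remaining capacity at least $\bar B$.
6. Use up the accepted workers. Deactivate the accepted and the rejected workers.

A test and the following turn form one engagement. A worker accepted in round $\ell<r$ has at most $\ell+1$ engagements. So Algorithm 2 is an $r$-policy.

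**Theorem 4.2.** *For all costs and limits as in Section 2, Algorithm 2 with grid (2) has*
$$R\le C\,rL^7\Big(\sqrt{KB}+\frac{K^{1-\alpha}B^\alpha}{\sqrt m}\Big).$$
*With grid (3), it has $R\le C\,r^2L^7\,KT^{1/r}/g$.*

*Proof.* Assume that Lemma 4.1 holds for every pass and that every test estimate is within its radius $\rho_k$. The complementary event adds $O(r)$ to the regret. For the analysis, let the policy buy a fraction of the task at which its money runs out. This changes the value by at most $1$.

*Invariants.* At the start of round $\ell$, we claim that $B_\ell\le\min\{A_\ell,|w|\}$ and that the active efficiencies differ by at most $\delta_\ell=6\sqrt{L/n_{\ell-1}}$. This holds for $\ell=1$. Payments reduce the budget and $|w|$ equally, and Lemma 4.1 gives $B_{\ell+1}\le A_{\ell+1}$.

In line 5, every remaining worker has $|\tilde e_k-e_k|\le\varepsilon$. If $k$ is accepted, the workers at least as efficient as $k$ have capacity at most $\bar B$. So every greedy solution of the remaining problem uses up $k$. If $k$ is rejected, the strictly more efficient workers have capacity at least $\bar B$. So no greedy solution pays $k$. Lines 5 and 6 therefore preserve every greedy solution, and with it the bound $B_{\ell+1}\le|w|$.

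Suppose that $k$ and $k'$ both stay active and $\tilde e_k-\tilde e_{k'}>4\varepsilon$. Then the set in the acceptance test of $k$ is contained in the set in the rejection test of $k'$. The first has capacity above $\bar B$ and the second has capacity below $\bar B$, which is impossible. So the active efficiencies differ by at most $6\varepsilon$.

*Accounting.* Call the money committed so far, plus a greedy solution of the remaining problem, the *plan*. It has total $B$. It starts as a fractional optimum, its value never increases, and it ends as the actual allocation. It changes at most $2r$ times, in lines 1–4.

For each change $d$, we specify a number $\eta$ and charges $z_k\ge0$ such that
$$|d_k|\le z_k\quad\text{whenever}\quad d_k(\eta-e_k)>0.\tag{9}$$
Since $\sum_kd_k=0$, the value lost is $\sum_kd_k(\eta-e_k)\le\sum_kz_k|\eta-e_k|$. Put $Q=\sum_kz_k(\eta-e_k)^2$.

In lines 1, 3 and 4, the policy commits an allocation $y$. Take its threshold $\eta$ and $z_k=y_k\mathbf 1\{e_k<\eta\}$. The new plan uses up the workers above $\eta$ and adds nothing to $y$ below $\eta$, so (9) holds.

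- In lines 1 and 3, $|y|\le Kn_\ell$. The loss is at most $Kn_\ell\delta_\ell$, and $Q\le Kn_\ell\delta_\ell^2$.
- In line 4, $Q\le200KL$. By Cauchy–Schwarz, the loss is at most $\sqrt{200KLB}$.

In line 2, let $y$ be the output of the uninterrupted SWEEP, and let $\eta$ be its threshold for the budget $B_r+A_{r+1}$. Lemma 4.1 gives $|y|\ge B_r$. So the policy actually buys some $\bar y\le y$ with $|\bar y|=B_r$. Take $z_k=\bar y_k$ below $\eta$ and $z_k=w_k-\bar y_k$ above it. Then (9) holds, and by (4) the charges above $\eta$ sum to at most $A_{r+1}$. The loss is at most $\sqrt{200KLB}+A_{r+1}\delta_r$, and $Q\le200KL+A_{r+1}\delta_r^2$.

Summing the losses, and using (1), (2) and $A_{r+1}\le\Lambda^2Kn_r$, proves the first bound.

*The gap-dependent bound.* With grid (3), every change has $Q\le Q_{\max}=CL^7KT^{1/r}$. Let $\hat R$ be the total loss. Every plan $x$ falls short of the fractional optimum by
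$$\sum_{e_k>e^\circ}(w_k-x_k)(e_k-e^\circ)+\sum_{e_k<e^\circ}x_k(e^\circ-e_k)\le\hat R,$$
where $w$ now denotes the original capacities. Hence every change has $\sum_{e_k\ne e^\circ}|d_k|\le2\hat R/g$.

Merge the workers of efficiency $e^\circ$ into one, adding their changes and their charges. This preserves (9) and $Q$. Since $\sum_k d_k=0$, it also gives $\|d\|_1\le4\hat R/g$. By Cauchy–Schwarz, each change loses at most $\sqrt{4\hat RQ_{\max}/g}$. Summing over at most $2r$ changes yields $\hat R\le16r^2Q_{\max}/g$. $\square$

## 5 LIMITS OF WORKERS' SELECTION

**Theorem 5.1.** *Let $c_k=1$ and $M_k=M$ for all $k$. Let $B=mM$ with $m\le K/4$ a positive integer, and let $Cr^2\le K\le B$. For every $r$-policy, there are Bernoulli rewards for which*
$$R\ge c\Big(\sqrt{KB}+r^{-8}\,\frac{K^{1-\alpha}B^\alpha}{\sqrt m}\Big).$$
*If $T\ge4^r$, there are also Bernoulli rewards for which $R\ge c\,r^{-10}KT^{1/r}/g$.*

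The construction is a chain of shortages. The best class of workers fills all but about $\sqrt m$ positions, the next class fills all but about $m^{1/4}$ of the rest, and so on. Until it has examined almost everyone at the accuracy of a given class, a policy cannot be sure that this class falls short. If it does not fall short, examining weaker workers more closely is wasteful. Each class therefore costs most workers one engagement.

We need two lemmas. The first turns adaptive sampling into sampling without replacement.

Consider a *pool* of $u$ workers, of which a uniformly random set of $a$ are *marked*. Marked workers have mean $1/2+\Delta$, and the rest of the pool have mean $1/2$. Means outside the pool are fixed. Suppose $\Delta\le\gamma/(2\sqrt n)$, where $n\ge1$ and $0<\gamma<1$.

By Pinsker's inequality, the two laws of a worker's first $\lceil n\rceil-1$ rewards are within total variation distance $\Delta\sqrt{2n}\le\gamma$. We can therefore declare each pool worker *loud* independently with probability $\gamma$, and couple its marked and unmarked reward sequences so that these first rewards agree unless it is loud. Let $\omega$ consist of the loud flags, all potential reward sequences and the policy's random choices. It is independent of the marks, and its law does not depend on $a$.

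List the loud workers first, by index. Then list the other pool workers in the order in which they reach $n$ tasks. Finish with the remaining ones, by index. Let $Z\in\{0,1\}^u$ be the marks in this order.

**Lemma 5.2.** *If $i$ is at least the number of loud workers, then $\omega,Z_1,\dots,Z_i$ determine the run up to the assignment at which worker $i+1$ of the list reaches $n$ tasks. If it never does, they determine the whole run. Moreover, $Z$ is independent of $\omega$ and uniform among strings with $a$ ones.*

*Proof.* The first two claims follow by induction, because until that assignment no observed reward depends on a later mark. In particular, each entry of the list is determined by $\omega$ and the preceding marks. So for fixed $\omega$, the map from markings to strings $Z$ is injective. It preserves the number of ones, so it is a bijection. $\square$

From now on, put
$$\beta=\frac1{1200r},\qquad h=\lceil\beta K\rceil,\qquad q=\lfloor K/4\rfloor.$$
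Assume $K\ge\beta^{-2}$, so that $1/\beta\le h\le2\beta K$. The second lemma says that a shortage is hard to confirm while $h$ marks remain hidden.

**Lemma 5.3.** *Let $3K/4\le u\le K$, let $1\le j\le K/4$, and put $j'=\lceil\beta^2\sqrt j\rceil$. Write $\mathbb E_a$ for expectation when $Z$ is uniform with $a$ ones. For every $[0,1]$-valued function $f$ of $Z_1,\dots,Z_{u-h}$,*
$$\mathbb E_{j-j'}f\le18\beta+(2/\beta)\,\mathbb E_jf.$$

*Proof.* Let $a<j$. Under weight $a$, let $z$ be the number of ones in the last $h$ positions. It is hypergeometric, with mean $\mu=ha/u\le h/3$ and variance at most $\mu$. The observed prefix has probability $\binom hz/\binom ua$. So the likelihood ratio of weight $a+1$ to weight $a$ is
$$\xi=\frac{(h-z)(a+1)}{(z+1)(u-a)}.$$

First take $a=j-1$. By Chebyshev's inequality, $\mathbb P(z>h/2)\le12/h\le12\beta$. When $z\le h/2$, we have $\xi\ge\beta/2$, because $z\le a$. Hence
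$$\mathbb E_{j-1}f\le12\beta+(2/\beta)\,\mathbb E_jf.$$
This settles the case $j'=1$.

If $j'\ge2$, then $j>\beta^{-4}$ and $j'\le j/2$. So $\mu\ge\beta j/2\ge1$ for all $a\ge j-j'$. Since $(h+1)(a+1)/(u+1)\ge\mu$,
$$1-\xi=\frac{u+1}{u-a}\Big(1-\frac{(h+1)(a+1)}{(u+1)(z+1)}\Big)\le\frac{2(z+1-\mu)_+}{\mu}.$$
The total variation distance between the prefixes at weights $a$ and $a+1$ is therefore
$$\mathbb E_a(1-\xi)_+\le2(1+\sqrt\mu)/\mu\le4/\sqrt\mu.$$
There are $j'-1\le\beta^2\sqrt j$ steps from weight $j-j'$ to weight $j-1$. Their distances sum to at most $6\beta$. $\square$

**Proposition 5.4.** *Under the assumptions of Theorem 5.1, suppose $T>1$ and fix a grid. For every $r$-policy, there are a level $\ell\in[r]$ and a Bernoulli instance with*
$$R\ge\frac{\beta^8}{80}\cdot\frac{Kn_\ell}{\sqrt{n_{\ell-1}}}.$$
*If all ratios of consecutive grid points are at least $4$, this instance has $g\ge\beta^2/(4\sqrt{n_{\ell-1}})$.*

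*Proof.* Note that $T\le Mm/K\le M/4$. Throughout, Lemma 5.2 is used with $\gamma=\beta^2$. By Markov's inequality, more than $h$ workers are loud with probability at most $\beta$.

*Step 1: the instances.* Define
$$j_1=m,\qquad j_{\ell+1}=\lceil\beta^2\sqrt{j_\ell}\rceil,\qquad \Delta_\ell=\frac{\beta^2}{2\sqrt{n_{\ell-1}}}\quad(\ell\le r),\qquad\Delta_{r+1}=\Delta_r/2.$$
The sequence $j_\ell$ is nonincreasing, and by induction $j_\ell\ge\beta^4m^{2^{1-\ell}}$. Write $j=j_{r+1}$, so that $jM\ge\beta^4KT$.

A worker of *class* $\ell$ has mean $1/2+\Delta_\ell$. A *base* worker has mean $1/2$. Under $P_0$, class $\ell$ has $j_\ell-j_{\ell+1}$ members for $\ell\le r$, class $r+1$ has $j$ members, and the other $K-m$ workers are base workers. For $\ell\in[r]$, the prior $P_\ell$ is the same, except that $j_{\ell+1}$ base workers are promoted to class $\ell$. In every prior, the identities are assigned uniformly at random.

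Under $P_\ell$, classes $1,\dots,\ell$ have exactly $m$ members, and the optimum uses up precisely those workers. Each task given to a base worker then adds at least $\Delta_\ell$ to the regret. Under $P_r$, each task given to class $r+1$ adds at least $\Delta_r/2$. Under $P_0$, the optimum uses up all non-base workers, and each unused task of such a worker adds at least $\Delta_r/2$.

If the grid ratios are at least $4$, then $g\ge\Delta_\ell/2$ under $P_\ell$, and $g\ge\Delta_r/2$ under $P_0$. It therefore suffices to bound the average regret under some $P_\ell$, or under $P_0$ with $\ell=r$.

*Step 2: premature decisions are unlikely.* The pool of level $\ell$ consists of class $\ell$ and the base workers. Say that level $\ell$ is *open* while at least $2h$ members of this pool have done fewer than $n_{\ell-1}$ tasks. Define the following events.

- $E_\ell$, for $\ell<r$: at some time while level $\ell$ is open, at least $h$ base workers have done at least $n_\ell$ tasks each.
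- $E_r$: at some time while level $r$ is open, class $r+1$ has done at least $jM/20$ tasks in total.

Under $P_\ell$, the event $E_\ell$ costs at least $hn_\ell\Delta_\ell$ if $\ell<r$, and at least $jM\Delta_r/40$ if $\ell=r$. So the proposition holds if $P_\ell(E_\ell)\ge\beta^2$ for some $\ell$. Assume otherwise.

Condition on the pool of level $\ell$ and on the classes outside it. These have the same law under $P_0$ and $P_\ell$. Apply Lemma 5.2 with class $\ell$ marked and $n=n_{\ell-1}$.

Suppose at most $h$ workers are loud. If worker $u-h+1$ of the list ever reaches $n$ tasks, the level is closed from then on. Before that, every pool worker with at least $n$ tasks is among the first $u-h$ of the list. So $E_\ell$ is determined by $\omega$ and $Z_1,\dots,Z_{u-h}$.

The number of marks is $j_\ell-j_{\ell+1}$ under $P_0$ and $j_\ell$ under $P_\ell$. Lemma 5.3 gives
$$P_0(E_\ell)\le\beta+18\beta+(2/\beta)\beta^2=21\beta.\tag{10}$$

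*Step 3: most base workers advance one level at a time.* A worker *jumps* level $\ell$ if one engagement takes it from fewer than $n_{\ell-1}$ tasks to at least $n_\ell$.

Suppose $3h$ base workers jump level $\ell<r$. When the $h$-th jump ends, the other $2h$ of these workers still have fewer than $n_{\ell-1}$ tasks. So $E_\ell$ occurs.

By induction, a worker who jumps none of the levels $1,\dots,r-1$ has fewer than $n_\ell$ tasks after $\ell\le r-1$ engagements. Hence, if no $E_\ell$ occurs, at most $3h(r-1)$ base workers reach $n_{r-1}$ tasks within their first $r-1$ engagements.

*Step 4: much of class $r+1$ is recognized too late.* Work under $P_0$. Apply Lemma 5.2 afresh, to the pool consisting of class $r+1$ (marked) and the base workers, with $n=n_{r-1}$. Let $G$ be the event that no $E_\ell$ occurs and at most $h$ workers are loud. By (10), $P_0(G^c)\le22\beta r$.

Call a position $i\le q$ *early* if its worker is loud or reaches $n$ tasks within its first $r-1$ engagements. Call an early position *counted* if at most $3hr$ unmarked early positions precede it. By Step 3, on $G$ every early position is counted.

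By Lemma 5.2, whether position $i$ is counted is determined by $\omega,Z_1,\dots,Z_{i-1}$. Given these, it is marked with probability at most $j/(u-q)\le2j/K\le1/2$. The odds of marked against unmarked are thus at most $4j/K$. At most $3hr+1\le4hr$ counted positions are unmarked. So the expected number of marked counted positions is at most
$$(4j/K)\cdot4hr\le32\beta rj.$$

The first $q$ positions contain $jq/u\ge j/5$ marks in expectation. Let $X$ be the number of these positions that are marked and not early. Then
$$\mathbb E_0[X\mathbf 1_G]\ge j\,(1/5-22\beta r-32\beta r)\ge0.15\,j.\tag{11}$$

*Step 5: these workers are left unfinished.* Each of the $X$ workers either never reaches $n$ tasks or reaches $n$ during its $r$-th engagement. A worker of the first kind leaves at least $M/2$ tasks unused.

If there are workers of the second kind, consider the moment when the last of their final engagements ends. Within the pool, only workers in the first $q$ positions have reached $n$ tasks. At least $K-m-q\ge2h$ base workers have not, so level $r$ is open. On $G$, the workers of the second kind have therefore done fewer than $jM/20$ tasks in total. They cannot be recalled.

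Thus, on $G$, class $r+1$ leaves at least $XM/2-jM/20$ tasks unused. By (11), the expected number of unused tasks is at least $jM/40$. The average regret under $P_0$ is at least $jM\Delta_r/80$, which gives the claim with $\ell=r$. $\square$

*Proof of Theorem 5.1.* We first obtain the term $\sqrt{KB}$. Apply Lemma 5.2 to all $K$ workers, with $a=m$, $n=8B/K$, $\gamma=1/96$ and $\Delta=\gamma/(2\sqrt n)$.

At most $K/8$ workers reach $n$ tasks. With probability at least $11/12$, at most $K/8$ are loud. In that case the whole run is determined by $\omega,Z_1,\dots,Z_q$, and each later position is marked with conditional probability at most $m/(K-q)\le1/3$. The marked workers in the first $q$ positions have expected total capacity at most $B/4$. So marked workers receive at most
$$(1/12+1/3+1/4)B=2B/3$$
tasks in expectation. The average regret is at least $\Delta B/3\ge c\sqrt{KB}$.

If $T=1$, then (1) shows that $K^{1-\alpha}B^\alpha/\sqrt m\le K\le\sqrt{KB}$, and the first bound follows. If $T>1$, Proposition 5.4 with grid (2) supplies the second term. The larger of two lower bounds is at least half their sum.

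If $T\ge4^r$, grid (3) has ratios at least $4$. Proposition 5.4 then gives an instance with $Rg\ge\beta^{10}KT^{1/r}/320$. $\square$

## 6 PERFORMANCE EVALUATION

We now compare policies with different amounts of recall, under the assumptions of Theorem 5.1. For fixed $r$, the two theorems determine the minimax regret up to logarithmic factors. Since $2\alpha-1=1/(2^r-1)$, the second term of the rate is at most the first exactly when
$$B/K\le m^{2^r-1}.$$

| Engagements per worker | Minimax regret, up to logarithms | First term dominates when |
|---|---|---|
| 1 | $\sqrt{KB}+B/\sqrt m$ | $B/K\le m$ |
| 2 | $\sqrt{KB}+K^{1/3}B^{2/3}/\sqrt m$ | $B/K\le m^3$ |
| 3 | $\sqrt{KB}+K^{3/7}B^{4/7}/\sqrt m$ | $B/K\le m^7$ |

The proof of the $\sqrt{KB}$ lower bound did not use the restriction on engagements. So when $M\le K$, take-it-or-leave-it hiring is within logarithmic factors of every LCS policy in the worst case. When $m$ is at least a fixed positive power of $B$, a constant number of engagements gives regret $\tilde O(\sqrt{KB})$. Without task limits, order $\log\log B$ switches per arm are needed at long horizons [14].

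Gap-dependent guarantees, the kind studied in [13], can demand much more recall. Suppose $K\ge C\log^2B$ and $M/K\ge B^{\kappa}$ for a fixed $\kappa>0$. Then $B^\kappa\le T\le B$ for every $r$. By Theorem 5.1, a bound $R\le K\,\mathrm{polylog}(B)/g$ on all instances requires
$$r=\Omega(\log B/\log\log B).$$
By Theorem 4.2, this order also suffices. At the other extreme, if $M\sqrt m\le K$, then $T=1$ and a single engagement gives such a bound.

## 7 CONCLUSION

The freedom to return to a worker is a defining feature of LCS. We have bounded the regret when that freedom is limited to $r$ engagements per worker. For unit costs, equal limits and a sufficiently large crowd, the bounds are tight up to factors polynomial in $r$ and $\log B$.

We have not optimized those factors. Our lower bound does not cover very small crowds, budgets close to the total capacity, or each individual profile of unequal costs and limits. We have also assumed observed rewards, as in the regret analysis of [13]. When abilities must be inferred from agreement between workers, the price of limited recall remains to be determined.

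## REFERENCES

[1] A. Agarwal, S. Khanna, and P. Patil. 2022. A sharp memory-regret trade-off for multi-pass streaming bandits. In *COLT*. arXiv:2205.00984.

[2] S. Agrawal, Z. Wang, and Y. Ye. 2014. A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62, 4.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

[4] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. 2018. Bandits with knapsacks. *Journal of the ACM* 65, 3.

[5] V. F. Farias and R. Madan. 2011. The irrevocable multiarmed bandit problem. *Operations Research* 59, 2.

[6] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. 2019. Batched multi-armed bandits problem. In *NeurIPS*. arXiv:1904.01763.

[7] S. Guha and A. McGregor. 2009. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM Journal on Computing* 38, 5.

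[8] Y. He, Z. Ye, and C. Zhang. 2024. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752.

[9] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 301.

[10] R. Kleinberg. 2005. A multiple-choice secretary algorithm with applications to online auctions. In *SODA*.

[11] J. I. Munro and M. S. Paterson. 1980. Selection and sorting with limited storage. *Theoretical Computer Science* 12, 3.

[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. 2016. Batched bandit problems. *Annals of Statistics* 44, 2.

[13] A. Rangi and M. Franceschetti. 2018. Multi-armed bandit algorithms for crowdsourcing systems with online estimation of workers' ability. In *AAMAS*.

[14] D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825.

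[15] L. Tran-Thanh, S. Stein, A. Rogers, and N. R. Jennings. 2014. Efficient crowdsourcing of unknown experts using bounded multi-armed bandits. *Artificial Intelligence* 214.
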